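\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{Adjusted Borda Count:\\ A Short Proof of Optimal Top-$K$ Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the problem of finding the $K$ best of $n$ items when every edge of a random graph carries $L$ comparisons drawn from the Bradley--Terry--Luce model. Chen and Suh showed that a nearly linear-time algorithm succeeds once $L$ exceeds the minimax lower limit by a constant factor, even on graphs of logarithmic degree.

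We give a short, elementary proof of their theorem. Rather than estimate the latent scores, we estimate the row means of the complete table of empirical log-odds, most of which is unobserved. A spanning tree provides a rough estimate, and four rounds of averaging bring it to the required accuracy. The analysis is a single recursion that uses only scalar concentration inequalities. It needs no spectral gap, no likelihood analysis and no leave-one-out argument. The algorithm runs in linear time, and $L$ may be arbitrarily large.
\end{abstract}

\noindent\textbf{Keywords:} Bradley--Terry--Luce model, top-$K$ ranking, linear-time algorithm, minimax limits, Borda count

\section{Introduction and Motivation}

Tournaments, search engines and crowdsourced surveys all need to pick out a few leading items from noisy comparisons between pairs. Usually only a small fraction of the pairs is ever compared, although a pair that is compared may be compared many times.

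\citet{CS15} determined how much data this task needs under the Bradley--Terry--Luce (BTL) model \citep{BT52,Luce59}. Suppose that each pair is observed with probability $p$, and is then compared $L$ times. Their main theorem states that the top $K$ items can be found in nearly linear time if $np\gtrsim\log n$ and $npL\Delta_K^2\gtrsim\log n$, where $\Delta_K$ is the normalized score gap at rank $K$. The known proofs go through a sharp entrywise bound for an estimate of the scores, and that bound takes real work.

Counting wins is much easier to analyze, but it does not prove the theorem. An item's winning rate depends on which opponents it happens to meet. In general this causes fluctuations of order $1/\sqrt{np}$, however large $L$ is. The natural remedy is to credit each item with the estimated strength of its opponents. We show that this remedy is enough, and that it keeps the analysis almost as simple as that of counting.

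\subsection{Main Contributions}

We prove the identifiability theorem of \citet[Theorem~1]{CS15} over its whole range of parameters. That theorem asserts that a fast algorithm exists, and we supply a new one, the \emph{Adjusted Borda Count}. Two choices make the proof short.

First, we imagine that all pairs have been compared, and aim at the row means of the resulting table of log-odds. These are biased estimates of the log-scores, but monotonicity shows that they single out the right items. We then condition on the table. What remains is to estimate the row means of a fixed matrix from random entries.

Second, we measure an error vector by the sub-Gaussian norm of a random coordinate. In this norm, averaging over $d$ fresh opponents gains a factor of order $\sqrt d$, with no logarithmic loss. Four uses of this fact turn a crude initial estimate into an optimal one.

The only results imported for the proof are the Chernoff bound and Hoeffding's inequality for sub-Gaussian variables. Both are stated in Appendix~\ref{app:tools}.

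\subsection{Prior Art}

The original proof analyzes an algorithm called Spectral MLE. It imports the $\ell_2$ guarantee for Rank Centrality \citep{NOS17}, which rests on spectral gap and random matrix estimates. It then controls coordinate-wise likelihoods by a covering argument, and follows $O(\log n)$ thresholded updates through a two-phase induction. \citet{JKSO16} showed that Rank Centrality alone suffices when $p\gtrsim\sqrt{\log n/n}$. \citet{CFMW19} reached $p\gtrsim\log n/n$ for Rank Centrality and the regularized maximum likelihood estimator (MLE), and \citet{CGZ22} did so for the plain MLE. To our knowledge, these two papers contain the simplest earlier proofs for the full range. They combine a spectral gap bound, an $\ell_2$ perturbation analysis, and a comparison with $n$ leave-one-out estimators. They also prove more than we do, namely entrywise bounds for standard estimators, and they already allow arbitrarily large $L$ (for Rank Centrality and the plain MLE, respectively).

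Recent analyses for general graphs avoid leave-one-out, but they do not recover the whole theorem. Building on \citet{Chen23}, the results of \citet{YCOM24} and \citet{HLX26} need $npL$ to be of order at least $\log^2 n$. The level-set argument of \citet{YM26} works for $npL\gtrsim\log n$, but loses a factor $\log^2n$ in the sample size.

Closest to our approach is the work of \citet{SW18}, from which we take the idea of ranking by row means. They prove that counting wins is optimal when a new random graph is drawn for each repetition. Their model agrees with the present one when $L=1$.

Our other ingredients also have precedents. The averaging step is a Jacobi step for least-squares ratings \citep{Massey97}. \citet{HOS19} studied least squares on empirical log-odds in the BTL model. \citet{JLYY11} describe the splitting of a comparison table into score differences and a residual, and its link with the Borda count. The plan of initializing and then refining on separate samples follows \citet{CS15}, and the use of fresh samples in each round is familiar from matrix completion \citep{JNS13}. Summing offsets along a spanning tree is a well-known baseline in synchronization; see \citet{Singer11}. Control variates, the simulation of sampling with replacement, and the bound on diameter by expansion are all standard. What we believe to be new is their combination into a proof of this theorem.

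\subsection{Organization and Notation}

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:limits} states the theorem together with its known converse. Section~\ref{sec:scheme} describes the algorithm and the three statements on which it rests. Appendix~\ref{app:upper} proves the theorem, using the tools of Appendix~\ref{app:tools}. Appendix~\ref{app:lower} proves the converse for completeness.

We write $[n]=\{1,\dots,n\}$, $\bs 1$ for the all-ones vector, and $\bar v$ for the mean of the entries of $\bs v\in\mathbb R^n$. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants in all statements and proofs below. For a random variable $X$ and a vector $\bs v\in\mathbb R^n$, let
\[
\|X\|_{\psi_2}:=\inf\big\{s>0:\ \E e^{X^2/s^2}\le2\big\},
\qquad
\|\bs v\|_\star:=\inf\Big\{s>0:\ \frac1n\sum_{j=1}^n e^{v_j^2/s^2}\le2\Big\}.
\]
The first is the usual sub-Gaussian norm. The second is the same norm applied to $v_J$, with $\bs v$ held fixed and $J$ uniform on $[n]$. The definition and Jensen's inequality give
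\begin{equation}\label{eq:norms}
|\bar v|\le\|\bs v\|_\star\le2\|\bs v\|_\infty,
\qquad
\|\bs v\|_\infty\le\sqrt{\log(2n)}\,\|\bs v\|_\star .
\end{equation}

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Comparison Model and Assumptions.} We use the model of \citet{CS15}, writing $p$ for their $p_{\rm obs}$.
\begin{itemize}
\item \emph{Preference Scores.} Item $i\in[n]$ has an unknown score $w_i\in[w_{\min},w_{\max}]$, where $w_{\min}>0$. The dynamic range is $\kappa:=w_{\max}/w_{\min}$. For the analysis, we label the items so that $w_1\ge\dots\ge w_n$.

\item \emph{Comparison Graph.} The graph $\mathcal G=([n],\mathcal E)\sim\mathcal G_{n,p}$ contains each possible edge independently with probability $p$.

\item \emph{Pairwise Comparisons.} Let $q_{ij}:=w_i/(w_i+w_j)$. For all $i<j$, let $Ly_{ij}\sim\mathrm{Bin}(L,q_{ij})$, independently of one another and of $\mathcal G$. Set $y_{ji}:=1-y_{ij}$ and $y_{ii}:=1/2$. We observe $\mathcal G$ and the winning rates $y_{ij}$ on its edges. Defining $y_{ij}$ for the other pairs does not change the law of the observations.
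\end{itemize}

\noindent\textbf{Performance Metric.} Given $1\le K<n$, a ranking scheme succeeds if it returns the set of the $K$ items with the highest scores. In our labeling this set is $[K]$.

\section{Minimax Ranking Limits}\label{sec:limits}

The difficulty of the task is governed by the separation
\[
\Delta_K:=\frac{w_K-w_{K+1}}{w_{\max}},
\]
which we assume to be positive. Our goal is the following theorem.

\begin{theorem}[\textbf{Identifiability}]\label{thm:main}
There are absolute constants $c_0,c_1,c_2>0$ with the following property. If
\begin{equation}\label{eq:hyp}
p\ge\frac{c_0\log n}{n}
\qquad\text{and}\qquad
L\ge\frac{c_2\kappa^4\log n}{np\,\Delta_K^2},
\end{equation}
then, with probability at least $1-c_1n^{-3}$, Algorithm~\ref{alg:abc} returns the set of top-$K$ items in time $O(|\mathcal E|)$.
\end{theorem}

For $\kappa=\Theta(1)$, this contains Theorem~1 of \citet{CS15}. Their statement also assumes $L=O(\mathrm{poly}(n))$, and has failure probability $c_1n^{-2}$ and running time $O(|\mathcal E|\log^2n)$.

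\begin{remark}
Like Spectral MLE, our algorithm is randomized, reads the winning rates rather than the individual outcomes, and is told the score range. It uses the range only through $\kappa$, and does not use $p$, $L$ or $\Delta_K$. Arithmetic operations, elementary functions and draws of a uniform random integer have unit cost.
\end{remark}

For bounded $\kappa$, the condition on $L$ is necessary up to a constant factor. This converse is also due to \citet{CS15}, who state it with the smaller constant $1/(2\kappa^4)$ in place of $4/\kappa$. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
Let $0<\epsilon<1/2$ and $0<\Delta\le1-1/\kappa$, and suppose that
\[
L\le\frac4\kappa\cdot\frac{(1-\epsilon)\log n-2}{np\,\Delta^2}.
\]
Then every ranking scheme fails with probability at least $\epsilon$ for some assignment of scores in $[w_{\min},w_{\max}]$ with separation $\Delta$.
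\end{theorem}

\section{Ranking Scheme: Borda Count Meets Least Squares}\label{sec:scheme}

The scheme works with log-odds, continued linearly near $0$ and $1$. Define $\phi:[0,1]\to\mathbb R$ by
\[
\phi(1/2)=0,\qquad \phi'(t)=\min\Big\{\frac1{t(1-t)},\,4\kappa\Big\}.
\]
Thus $\phi(t)=\log\frac t{1-t}$ on the interval where $t(1-t)\ge1/(4\kappa)$. This interval contains every $q_{ij}$, since $w_iw_j/(w_i+w_j)^2\ge1/(4\kappa)$. We use only three properties of $\phi$:
\begin{equation}\label{eq:phi}
\phi(q_{ij})=\log w_i-\log w_j,\qquad 4\le\phi'\le4\kappa,\qquad \phi(1-t)=-\phi(t).
\end{equation}
For all $i,j\in[n]$, define the \emph{table}, its \emph{Borda scores} and its \emph{residuals} by
\begin{equation}\label{eq:table}
z_{ij}:=\phi(y_{ij}),\qquad b_i:=\frac1n\sum_{j=1}^nz_{ij},\qquad r_{ij}:=z_{ij}-b_i+b_j,
\end{equation}
and write $\bs r_i:=(r_{ij})_{j\in[n]}$. The algorithm can evaluate $z_{ij}$ only on the edges of $\mathcal G$ and on the diagonal. Its aim is to estimate $\bs b$ up to a common shift.

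\subsection{Algorithm: Adjusted Borda Count}

\begin{algorithm}[ht]
\caption{Adjusted Borda Count.}\label{alg:abc}
\textbf{Input:} the graph $\mathcal G$, the rates $y_{ij}$ on its edges, $K$ and $\kappa$.
\begin{enumerate}
\item \textbf{Resample.} Start with the list $\mathcal A=\{(i,i):i\in[n]\}$, and repeat the following $|\mathcal E|$ times. With probability $|\mathcal A|/n^2$, emit a uniform element of $\mathcal A$. Otherwise choose a uniform unused edge of $\mathcal G$, emit it with a uniform orientation, and add both of its orientations to $\mathcal A$.

Cut the emitted sequence into consecutive batches $\mathcal B_0,\dots,\mathcal B_4$ of $m=\lfloor|\mathcal E|/5\rfloor$ ordered pairs each, and discard the rest.

\item \textbf{Initialize.} Build a breadth-first spanning tree of the undirected graph formed by $\mathcal B_0$, from any root $\rho$. Set $x^{(0)}_\rho=0$, and set $x_i^{(0)}=z_{ij}+x_j^{(0)}$ when $j$ is the parent of $i$.

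\item \textbf{Refine.} For $t=1,2,3,4$ and each $i\in[n]$, set
\begin{equation}\label{eq:update}
x_i^{(t)}=\text{the average of }z_{ij}+x_j^{(t-1)}\text{ over the pairs }(i,j)\text{ in }\mathcal B_t,
\end{equation}
counting repeated pairs with multiplicity.
\end{enumerate}
\textbf{Output:} the indices of the $K$ largest entries of $\bs x^{(4)}$. If there is no spanning tree, or some average is empty, output any $K$ indices.
\end{algorithm}

The first step of Algorithm~\ref{alg:abc} turns the graph into independent samples from the table. Every emitted pair is an edge or a diagonal pair, so the later steps use only available entries.

\begin{lemma}\label{lem:resample}
Conditional on $|\mathcal E|$ and on the whole table $(z_{ij})$, the emitted pairs are independent and uniform on $[n]^2$.
\end{lemma}

The next lemma is the only place where the BTL model enters. It says that the Borda scores separate the top $K$ items from the rest, and that the residuals are small.

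\begin{lemma}\label{lem:table}
Let $\sigma:=\kappa/\sqrt L$. There is an absolute constant $C$ such that, with probability $1-O(n^{-3})$,
\begin{enumerate}
\item[\rm(a)] $b_i-b_k\ge\Delta_K/\kappa-C\sigma\sqrt{\log n/n}$ for all $i\le K<k$;
\item[\rm(b)] $\|\bs r_i\|_\star\le C\sigma$ for all $i\in[n]$.
\end{enumerate}
\end{lemma}

\subsection{Successive Refinement: Contraction in the Sub-Gaussian Norm}

Here is why the update \eqref{eq:update} works. Fix a vector $\bs x$, and let $J$ be uniform on $[n]$. Then $z_{iJ}+x_J$ has mean $b_i+\bar x$. So the update is unbiased for $\bs b$ up to a common shift, whatever $\bs x$ is. The vector $\bs x$ acts as a control variate. If $\bs x=\bs b+\bs u$, then
\[
z_{iJ}+x_J=b_i+r_{iJ}+u_J,
\]
which fluctuates on the scale $\|\bs r_i\|_\star+\|\bs u\|_\star$. Averaging $d$ samples divides this scale by $\sqrt d$, and the result serves as a better control variate in the next round. The following theorem makes this precise for an arbitrary table.

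\begin{theorem}\label{thm:refine}
Let $(z_{ij})$ be a fixed real $n\times n$ matrix, define $\bs b$ and $\bs r_i$ from it as in \eqref{eq:table}, and suppose that $\|\bs r_i\|_\star\le s$ for all $i$, where $s>0$. Let $\mathcal B_0,\dots,\mathcal B_4$ be independent batches, each consisting of $m$ independent uniform elements of $[n]^2$, and suppose that $d:=m/(2n)\ge16\log n$. Then, with probability $1-O(n^{-3})$, Steps 2 and 3 are well defined and
\[
\|\bs x^{(4)}-\bs b-\alpha\bs 1\|_\infty\lesssim s\sqrt{\frac{\log n}{d}}
\qquad\text{for some }\alpha\in\mathbb R.
\]
\end{theorem}

\subsection{Discussion}

\noindent\textbf{Choice of Target.} Empirical log-odds are biased, and averaging over more opponents does not remove the bias. This would matter if we were estimating $\log w_i$. Here the bias is part of the target $\bs b$, and we never need to correct it. Fixing the table has a second benefit. The same comparison outcomes may appear in several batches, and this causes no dependence, because only the positions of the samples remain random.

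\medskip
\noindent\textbf{Choice of Norm.} In the $\ell_\infty$ norm, Hoeffding's inequality and a union bound give a contraction factor of order $\sqrt{\log n/d}$ per round. For the sparsest graphs this is only a constant. In the norm $\|\cdot\|_\star$ the factor is of order $1/\sqrt d$, so a bounded number of rounds removes the polylogarithmic loss from the tree.

\section{Conclusion}

The identifiability theorem of Chen and Suh follows from two facts. The Borda scores of the complete log-odds table identify the top $K$ items, and these scores can be estimated from a sparse sample by repeated averaging.

The argument concerns ranking. It does not estimate $\bs w$ itself, and it says nothing about the behavior of Spectral MLE, Rank Centrality or the MLE. It relies on uniform sampling of the pairs. We have not tried to optimize the constants or the power of $\kappa$; sharp constants are studied by \citet{CGZ22}.

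\appendix

\section{Performance Guarantees for the Adjusted Borda Count}\label{app:upper}

We first prove Theorem~\ref{thm:refine}, then deduce Theorem~\ref{thm:main}, and finally prove the two lemmas.

\subsection{Proof of Theorem~\ref{thm:refine}}

We construct scalars $\alpha_t$ such that the errors $\bs u^{(t)}:=\bs x^{(t)}-\bs b-\alpha_t\bs1$ shrink in the norm $\|\cdot\|_\star$.

\medskip
\noindent\textbf{Initialization.} Consider the graph formed by $\mathcal B_0$. Suppose that a set $S$ of size $1\le h\le n/2$ has fewer than $h/2$ neighbors outside $S$. Then there is a set $U$ of size $\lfloor h/2\rfloor$ such that $\mathcal B_0$ misses $S\times(S\cup U)^c$, which contains at least $hn/4$ pairs. For given $S$ and $U$, this has probability at most $e^{-mh/(4n)}=e^{-dh/2}\le n^{-8h}$. There are at most $n^{2h}$ choices of $(S,U)$ for each $h$, so with probability $1-O(n^{-6})$ no such $S$ exists.

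On this event, every ball grows by a factor of at least $3/2$ per step until it has more than $n/2$ vertices. Any two balls of that size meet. Hence the graph is connected, and the tree has depth $O(\log n)$.

Take $\alpha_0=-b_\rho$. Then $u^{(0)}_\rho=0$, and $u_i^{(0)}=r_{ij}+u_j^{(0)}$ when $j$ is the parent of $i$. By \eqref{eq:norms}, every residual obeys $|r_{ij}|\le s\sqrt{\log(2n)}$. Therefore
\begin{equation}\label{eq:init}
\|\bs u^{(0)}\|_\star\le2\|\bs u^{(0)}\|_\infty\lesssim s\log^{3/2}n\le s\,d^{3/2}.
\end{equation}

\medskip
\noindent\textbf{One round.} Fix $t\in\{1,2,3,4\}$, and let $d_i$ be the number of pairs in $\mathcal B_t$ with first coordinate $i$. This is binomial with mean $2d$. By the Chernoff bound \eqref{eq:chernoff}, all $d_i$ are at least $d$, except with probability at most $ne^{-d/4}\le n^{-3}$.

Condition on the earlier batches and on the first coordinates in $\mathcal B_t$, assuming that $\bs x^{(t-1)}$ is defined and that all $d_i\ge d$. Then $\bs u^{(t-1)}$ is fixed, and the second coordinates $J(i,a)$, for $i\in[n]$ and $a\in[d_i]$, are independent and uniform on $[n]$. The variables
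\[
X_{ia}:=r_{i,J(i,a)}+u^{(t-1)}_{J(i,a)}
\]
are therefore independent, with $\|X_{ia}\|_{\psi_2}=\|\bs r_i+\bs u^{(t-1)}\|_\star\le s+\|\bs u^{(t-1)}\|_\star$. Every row $\bs r_i$ has mean $\bar b$, so all the $X_{ia}$ have the same expectation $\beta:=\bar b+\bar u^{(t-1)}$. With $\alpha_t:=\alpha_{t-1}+\beta$, the update \eqref{eq:update} reads
\[
u_i^{(t)}=\frac1{d_i}\sum_{a=1}^{d_i}(X_{ia}-\beta).
\]
These $n$ variables are independent. By Hoeffding's inequality \eqref{eq:hoeffding}, each has sub-Gaussian norm $\lesssim(s+\|\bs u^{(t-1)}\|_\star)/\sqrt d$. Lemma~\ref{lem:empirical} now shows that, with conditional probability $1-O(n^{-4})$,
\begin{equation}\label{eq:contract}
\|\bs u^{(t)}\|_\star\lesssim\frac{s+\|\bs u^{(t-1)}\|_\star}{\sqrt d}.
\end{equation}

\medskip
\noindent\textbf{Four rounds.} With probability $1-O(n^{-3})$, the bound \eqref{eq:init} and all four instances of \eqref{eq:contract} hold. They give in turn
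\[
\|\bs u^{(1)}\|_\star\lesssim sd,\qquad
\|\bs u^{(2)}\|_\star\lesssim s\sqrt d,\qquad
\|\bs u^{(3)}\|_\star\lesssim s,\qquad
\|\bs u^{(4)}\|_\star\lesssim s/\sqrt d .
\]
By \eqref{eq:norms}, the last bound yields $\|\bs u^{(4)}\|_\infty\lesssim s\sqrt{\log n/d}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $c_0=1600$. The number of edges is binomial with mean at least $n^2p/4$, so \eqref{eq:chernoff} gives $|\mathcal E|\ge n^2p/8$ with probability at least $1-n^{-3}$. In that case
\[
d=\frac{\lfloor|\mathcal E|/5\rfloor}{2n}\ge\frac{np}{100}\ge16\log n .
\]
Condition on such a value of $|\mathcal E|$, and on a table that satisfies the conclusions of Lemma~\ref{lem:table}. By Lemma~\ref{lem:resample}, Theorem~\ref{thm:refine} applies with $s=C\kappa/\sqrt L$. Combine its conclusion with Lemma~\ref{lem:table}(a), and use $p\le1$. With overall probability $1-O(n^{-3})$, we obtain
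\[
x_i^{(4)}-x_k^{(4)}\ \ge\ \frac{\Delta_K}{\kappa}-C'\kappa\sqrt{\frac{\log n}{npL}}
\qquad\text{for all }i\le K<k,
\]
where $C'$ is an absolute constant. If $c_2>(C')^2$, the right side is positive by \eqref{eq:hyp}, and the output is $[K]$.

Each emission takes constant time when $\mathcal A$ and the unused edges are stored in arrays. The tree and the four rounds take time $O(n+|\mathcal E|)$, and sorting takes time $O(n\log n)$. On the event above $|\mathcal E|\gtrsim n\log n$, so the total is $O(|\mathcal E|)$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Step 1 uses only $\mathcal G$ and its own random draws, which are independent of the table. Each emission uses at most one new edge, so the edges do not run out.

Given $|\mathcal E|$, all edge sets of that size are equally likely. A given history of emissions has the same probability under each of them that contains the edges used so far, and probability zero under the others. So, given the history, the unused edges form a uniformly random subset, of known size, of the pairs not yet used. The next emission equals each element of $\mathcal A$ with probability $1/n^2$. By symmetry, the remaining mass $1-|\mathcal A|/n^2$ is spread equally over the other $n^2-|\mathcal A|$ ordered pairs. Hence the next emission is uniform on $[n]^2$, whatever the history.
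\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $\xi_{ij}:=z_{ij}-\phi(q_{ij})$ and $\bs\xi_i:=(\xi_{ij})_{j\in[n]}$. By \eqref{eq:phi}, $|\xi_{ij}|\le4\kappa|y_{ij}-q_{ij}|$. Applying \eqref{eq:hoeffding} to the $L$ comparisons gives $\|\xi_{ij}\|_{\psi_2}\lesssim\sigma$ for $i\ne j$, and $\xi_{ii}=0$. The entries within a row $\bs\xi_i$ are independent, and $b_i-\E b_i=\bar\xi_i-\E\bar\xi_i$. Hence, by a union bound over the rows, with probability $1-O(n^{-3})$,
\begin{equation}\label{eq:rows}
|b_i-\E b_i|\lesssim\sigma\sqrt{\log n/n}
\quad\text{and}\quad
\|\bs\xi_i\|_\star\lesssim\sigma
\qquad\text{for all }i.
\end{equation}
The first bound comes from \eqref{eq:hoeffding} and \eqref{eq:tail}, and the second from Lemma~\ref{lem:empirical}.

(a) Let $g(q):=\E\,\phi(\mathrm{Bin}(L,q)/L)$. Then $\E z_{ij}=g(q_{ij})$. This includes the case $i=j$, because $g(1/2)=0$ by the symmetry of $\phi$. For $q\ge q'$, couple the two binomial variables so that the first is always at least the second. Since $\phi'\ge4$, this gives $g(q)-g(q')\ge4(q-q')$. For $i\le K<k$ and every $j$,
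\[
q_{ij}-q_{kj}=\frac{w_j(w_i-w_k)}{(w_i+w_j)(w_k+w_j)}\ge\frac{w_{\min}w_{\max}\Delta_K}{4w_{\max}^2}=\frac{\Delta_K}{4\kappa}.
\]
Averaging over $j$ gives $\E b_i-\E b_k\ge\Delta_K/\kappa$. Now apply the first bound in \eqref{eq:rows}.

(b) Since $z_{ij}=\log w_i-\log w_j+\xi_{ij}$, the scores cancel in the residual, leaving $r_{ij}=\xi_{ij}-\bar\xi_i+\bar\xi_j$. By \eqref{eq:norms} and \eqref{eq:rows},
\[
\|\bs r_i\|_\star\le\|\bs\xi_i\|_\star+4\max_j|\bar\xi_j|\le5\max_j\|\bs\xi_j\|_\star\lesssim\sigma .\qedhere
\]
\end{proof}

\section{Proof of the Minimax Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

This is the argument of \citet{CS15}, with all hypotheses compared to one reference law. We use Fano's inequality \citep{CT06} in its standard form: for any laws $P_0,P_1,\dots,P_M$ with $M\ge2$, every test among $P_1,\dots,P_M$ has average error at least
\[
1-\frac{\max_h\mathsf{KL}(P_h\|P_0)+\log2}{\log M}.
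\]

Call the score $w_{\max}$ \emph{high} and the score $(1-\Delta)w_{\max}$ \emph{low}. If $K\le n/2$, let the reference have $K-1$ high items and the rest low, and form each hypothesis by raising one low item. If $K>n/2$, let the reference have $K+1$ high items and the rest low, and form each hypothesis by lowering one high item. Either way there are $M>n/2$ hypotheses. Each has separation $\Delta$, and their top-$K$ sets are distinct.

Suppose that the changed item moves from score $a'$ to score $a$. For one comparison with an opponent of score $w$, the KL divergence is at most the $\chi^2$ divergence, which equals
\[
\frac{w(a-a')^2}{a'(a+w)^2}\le\frac{(a-a')^2}{4aa'}\le\frac{\kappa\Delta^2}4 .
\]
The graph has the same law in all cases, and the changed item takes part in $(n-1)pL$ comparisons on average. So the laws of the observations satisfy
\[
\mathsf{KL}(P_h\|P_0)+\log2\le\frac{\kappa npL\Delta^2}{4}+\log2\le(1-\epsilon)\log n-2+\log2\le(1-\epsilon)\log M .
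\]
The average error is therefore at least $\epsilon$. \qed

\section{Concentration Inequalities}\label{app:tools}

The Chernoff bound \citep[Theorem~4.5]{MU05} states that a binomial variable $N$ with mean $\mu$ satisfies
\begin{equation}\label{eq:chernoff}
\PP\{N\le\mu/2\}\le e^{-\mu/8}.
\end{equation}
Hoeffding's inequality in sub-Gaussian form \citep[Proposition~2.6.1 and Lemma~2.6.8]{Ver18} states that independent variables $X_1,\dots,X_k$ with $\|X_a\|_{\psi_2}\le s$ satisfy
\begin{equation}\label{eq:hoeffding}
\Big\|\frac1k\sum_{a=1}^k(X_a-\E X_a)\Big\|_{\psi_2}\lesssim\frac s{\sqrt k}.
\end{equation}
If $\|X\|_{\psi_2}\le s$, then Markov's inequality applied to $e^{X^2/s^2}$ gives
\begin{equation}\label{eq:tail}
\PP\big\{|X|>2s\sqrt{\log n}\big\}\le2n^{-4}.
\end{equation}
Our last tool is a law of large numbers that passes from $\|\cdot\|_{\psi_2}$ to $\|\cdot\|_\star$.

\begin{lemma}\label{lem:empirical}
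If a random vector $\bs v\in\mathbb R^n$ has independent entries with $\|v_j\|_{\psi_2}\le s$, then $\|\bs v\|_\star\le3s$ with probability $1-O(n^{-4})$.
\end{lemma}

\begin{proof}
Let $Y_j:=e^{v_j^2/(9s^2)}$ and $W_j:=Y_j-\E Y_j$. Since $\E Y_j^9\le2$, we have $\E Y_j\le2^{1/9}<3/2$ and $\E W_j^8=O(1)$. Expand $\E(\sum_jW_j)^8$. A term vanishes if some index occurs in it exactly once. This leaves $O(n^4)$ terms, each $O(1)$ by H\"older's inequality. Hence
\[
\PP\{\|\bs v\|_\star>3s\}=\PP\Big\{\sum_jY_j>2n\Big\}\le\PP\Big\{\sum_jW_j>\frac n2\Big\}\le\frac{O(n^4)}{(n/2)^8}=O(n^{-4}).\qedhere
\]
\end{proof}

\end{document}
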